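# An analysis of variational inference through bijectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic differentiation variational inference (ADVI) treats constrained parameters by pushing a Gaussian through a bijector such as $\exp$ or $\tanh$. Its global convergence theory assumes that the target is log-concave after the bijector has been undone. We show that log-concavity of the target itself is not enough, whichever coordinatewise bijector is used. Unless $\mathrm{NP}=\mathrm{RP}$, the mean-field objective cannot be minimised in polynomial time to additive error $cd$ on smooth, strongly log-concave targets in dimension $d$. The full-rank objective is hard already for truncated Gaussians: at condition number $\kappa$, the best achievable error is $\Theta(d\log\kappa)$, even if a constant multiplicative loss is also allowed. For the mean-field log-normal family we find a sharp threshold, expressed through a third-order differential operator $\mathcal L$. If the convex potential $V$ satisfies $\mathcal LV\ge-2$, the objective is convex in explicit coordinates. Under $\mathcal LV\ge-2-\varepsilon$ the problem is hard for every $\varepsilon>0$.

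## 1. Introduction

Variational inference replaces a target $\pi\propto e^{-V}$ by the member of a tractable family that is closest in reverse Kullback–Leibler (KL) divergence. For Gaussian families and convex $V$, this is a convex problem (Challis and Barber, 2013; Titsias and Lázaro-Gredilla, 2014; Domke, 2020). If $V$ is also smooth, stochastic gradient methods solve it in polynomial time (Domke et al., 2023; Kim et al., 2023).

Many parameters, such as rates and proportions, are constrained to an interval. ADVI (Kucukelbir et al., 2017), the standard method in probabilistic programming, then fits the image of a Gaussian under a bijector $T$. Existing theory covers this case by absorbing $T$ into the target (Kim et al., 2023, §2.2). Its hypotheses therefore fall on the pulled-back potential
$$W(u)=V(T(u))-\sum_i\log T'(u_i).$$
They fail in the simplest examples. For $T=\exp$ and $V(a)=(a-1)^2/2$, we have $W''(u)=2e^{2u}-e^u$, which is neither non-negative nor bounded.

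This leaves a basic question unanswered: *can the ADVI objective be minimised efficiently when the constrained target is log-concave?* Such targets can be sampled and integrated in polynomial time (Lovász and Vempala, 2006), so one might expect so.

We answer the question by developing an idea from reinforcement learning. Zorba and Valko (2026) pull the reverse-KL loss of a $\tanh$-squashed Gaussian policy back through the squashing map. Its Hessian is then governed by the sum of two terms: a constant $2$ supplied by the entropy, and a Legendre operator applied to the critic. We derive an exact identity of this type for log-normals with learned variances. One sign in the identity gives convexity, and we turn the other sign into a hardness reduction.

## 2. Related works

**Guarantees for Gaussian families.** Besides the works above, there are Wasserstein methods (Lambert et al., 2022; Diao et al., 2023) and nearly dimension-free mean-field rates (Kim et al., 2025). Sun et al. (2025) use hidden convexity to analyse natural gradients. When applied to ADVI, the global guarantees in these papers require convexity or a comparable condition after the pull-back. The criterion of Zorba and Valko (2026) concerns a fixed covariance and implies that $W$ is convex. Our positive result allows non-convex $W$. Its hypothesis resembles the third-derivative compatibility conditions of Nesterov and Nemirovskii (1994).

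**Lower bounds.** Inference in general graphical models is NP-hard (Dagum and Luby, 1993), but there the target itself is intractable. For strongly log-concave targets, Park et al. (2026) prove that Gaussian variational inference needs a number of queries nearly linear in $\kappa$. Ko et al. (2024) exhibit a parametrisation that makes the objective non-convex. Neither result rules out polynomial time, and we know of no earlier NP-hardness result for ADVI on log-concave targets. Our encoding of Label Cover by sparse solutions of linear equations follows Arora et al. (1997).

## 3. Contributions

- For mean-field log-normals, we give a condition on $V$ under which every stationary point is globally optimal and a stochastic gradient method converges at rate $\mathcal O(N^{-1/2})$. The condition covers all truncated Gaussians and Poisson linear models. Relaxing its constant by any amount makes the problem hard.
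- For every bijector onto a constrained interval, we prove that mean-field ADVI is hard on smooth, strongly log-concave targets of bounded condition number.
- For every non-affine bijector, we prove that full-rank ADVI is hard on truncated Gaussians, and we determine the achievable error up to a constant factor.

## 4. Constrained targets and variational families

Let $I\subseteq\mathbb R$ be an open interval and let $\pi=e^{-V}/Z$ be a density on $I^d$. A *bijector* is an increasing $C^3$ diffeomorphism $T:\mathbb R\to I$, applied coordinatewise. We write $\psi=T^{-1}$ and assume the following throughout.

**Assumption 1 (Growth).** The functions $T,T',T'',T'''$, and $\log T'$ with its first two derivatives, are bounded in absolute value by $Ce^{C|u|}$.

This holds for the exponential, softplus, logistic, $\tanh$ and probit maps.

**Definition 1 (ADVI families).** $\Pi_{\rm full}$ consists of the push-forwards $T_\#\mathcal N(m,\Sigma)$ with $\Sigma\succ0$. The subfamily $\Pi_{\rm mf}$ has $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$.

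With $\mathrm H$ denoting differential entropy, the objective is the negative evidence lower bound
$$F(q)=\mathbb E_qV-\mathrm H(q)=\mathrm{KL}(q|\pi)-\log Z .$$

**Definition 2 (Accuracy and hardness).** An algorithm is *$(K,\Delta)$-accurate* for a family $\Pi$ if, with probability at least $2/3$, it returns the parameters of some $q\in\Pi$ with
$$\mathrm{KL}(q|\pi)\le K\inf_{q'\in\Pi}\mathrm{KL}(q'|\pi)+\Delta .$$
We call $(K,\Delta)$-accuracy *hard* on a class of targets if a randomised polynomial-time algorithm achieving it would imply $\mathrm{NP}=\mathrm{RP}$.

Our hard potentials are given explicitly. Each is either a rational quadratic or a sum of $\mathcal O(d)$ fixed, efficiently computable functions of at most two variables.

## 5. Algorithm

In this section $T=\exp$ and the family is $\Pi_{\rm mf}$, so that $a_i=e^{m_i+\sigma_iz_i}$ with $z\sim\mathcal N(0,\mathrm{Id})$. We introduce the coordinates
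$$\mu_i=e^{m_i+\sigma_i^2/2},\qquad \nu_i=\mu_i\,\varphi(\sigma_i),\qquad \varphi(\sigma)=\int_0^\sigma e^{-3t^2/2}\,dt. \tag{1}$$
This is a diffeomorphism onto the convex set $\Omega=\{(\mu,\nu):0<\nu_i<\varphi(\infty)\mu_i\text{ for all }i\}$. For $\mathrm R\ge1$, let $\Omega_{\rm R}$ be the subset where $1/\mathrm R\le\mu_i\le \mathrm R$ and $1/\mathrm R\le\sigma_i\le1$. It is a product of trapezoids, so projecting onto it is elementary.

**Algorithm 1 (Projected log-normal update).** Start from $\lambda^0=(\mu,\nu)\in\Omega_{\rm R}$. For $n=0,\dots,N-1$:

1. Draw $z\sim\mathcal N(0,\mathrm{Id})$.
2. Let $g^n$ be the gradient of $\lambda\mapsto V(a(\lambda,z))-\mathrm H(q_\lambda)$ at $\lambda^n$.
3. Let $\lambda^{n+1}$ be the Euclidean projection of $\lambda^n-hg^n$ onto $\Omega_{\rm R}$.

Return $\bar\lambda=\frac1N\sum_{n<N}\lambda^n$.

**Assumption 2 (Potential).** $V\in C^3((0,\infty)^d)$ is convex. For some $B\ge1$ and $p\ge0$, both $V$ and its partial derivatives up to order three are bounded in absolute value by $B\max_i(a_i+1/a_i)^p$.

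Under this assumption, the restriction $\sigma_i\le1$ does not change the infimum of $F$ (Appendix C).

## 6. Main results

We start with the operator that plays the role of the Legendre operator.

**Definition 3.** For $V\in C^3((0,\infty)^d)$, let
$$\mathcal L_iV=\frac1{a_i}\,\partial_i\!\left(a_i^4\,\partial_i^2V\right)=4a_i^2\,\partial_i^2V+a_i^3\,\partial_i^3V .$$

**Theorem 1 (Hidden convexity).** *Let $T=\exp$, let Assumption 2 hold, and set $w_i=\sigma_ie^{m_i}$. Along any straight line in the coordinates (1), with dots denoting derivatives along the line,*
$$\ddot F=\mathbb E\big[\dot a^\top\nabla^2V(a)\,\dot a\big]+\sum_{i=1}^d\Big(\frac{\dot w_i}{w_i}\Big)^2+\sum_{i=1}^d\sigma_i^2\dot\sigma_i^2\,\big(2+\mathbb E\,\mathcal L_iV(a)\big). \tag{2}$$
*In particular, if*
$$\mathcal L_iV\ge-2\quad\text{on }(0,\infty)^d\text{ for every }i, \tag{3}$$
*then $F$ is convex on $\Omega$, and every stationary point of $F$ on $\Pi_{\rm mf}$ is a global minimiser.*

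The proof is in Appendix C.

Condition (3) places no limit on the size of $V$ or on its condition number. Convex potentials with $\mathcal L_iV\ge0$ form a cone. Direct differentiation shows that it contains:

- every convex quadratic;
- $-\log(b_0+\sum_ib_ia_i)$ for non-negative coefficients;
- $a_i\log a_i$, and $a_i^{-k}$ for $0<k\le2$.

Thus (3) holds for all Gaussians truncated to the orthant, and for Poisson linear models with Gamma priors of shape at least one.

**Corollary 1.** *Let $T=\exp$, and let Assumption 2 and (3) hold. With the step size given in Appendix C, Algorithm 1 satisfies*
$$\mathbb EF(\bar\lambda)-\min_{\Omega_{\rm R}}F\le C_p\,B\,\mathrm R^{p+3}d^{3/2}N^{-1/2}.$$
*Moreover, at every point of $\Omega_{\rm R}$,*
$$F-\min_{\Omega_{\rm R}}F\le C\,\mathrm R^3\sqrt d\;\big|\nabla_{(m,\log\sigma)}F\big| .$$

The second bound turns approximate stationarity in the usual ADVI coordinates into approximate optimality.

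One might suspect that the constant in (3) reflects our choice of coordinates. The next result shows that no algorithm can improve it.

**Theorem 2 (The threshold is sharp).** *Let $T=\exp$ and $\varepsilon>0$. There is $c>0$ such that $(1,cd)$-accuracy for $\Pi_{\rm mf}$ is hard on targets that satisfy Assumption 2 with $p=5$ and $B=\mathcal O(d)$, together with*
$$\mathcal L_iV\ge-2-\varepsilon\quad\text{for every }i .$$
*This remains true if the infimum in Definition 2 is restricted to $\Omega_{\rm R}$, for a constant $\mathrm R$ depending only on $\varepsilon$.*

The proof is in Appendices D and E.

Replacing $\exp$ by another bijector does not restore tractability.

**Theorem 3 (Every constraining bijector).** *Let $T$ be a bijector onto $I\ne\mathbb R$. There are constants $c,\alpha,L>0$, depending only on $T$, such that $(1,cd)$-accuracy for $\Pi_{\rm mf}$ is hard on targets with $\alpha\,\mathrm{Id}\preceq\nabla^2V\preceq L\,\mathrm{Id}$ on $I^d$.*

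The proof is in Appendices D and F.

For the full-rank family the obstruction is stronger. Given a compact interval $J\subset I$, let $\mathcal G(\kappa,J)$ be the class of Gaussians restricted to $I^d$ whose mode lies in $J^d$ and whose precision matrix lies between $\mathrm{Id}$ and $\kappa\,\mathrm{Id}$.

**Theorem 4 (Truncated Gaussians).** *Let $T$ be a bijector that is not affine. There are a compact interval $J\subset I$ and $C<\infty$ with the following properties.*

*(a) If $\pi\in\mathcal G(\kappa,J)$ has mode $a^*$, then $q=T_\#\mathcal N(\psi(a^*),\kappa^{-1}\mathrm{Id})$ satisfies $\mathrm{KL}(q|\pi)\le\frac d2\log\kappa+Cd$.*

*(b) For every $K\ge1$ there are $c>0$ and $\kappa_0$ such that, for every fixed $\kappa\ge\kappa_0$, $(K,\,cd\log\kappa)$-accuracy for $\Pi_{\rm full}$ is hard on $\mathcal G(\kappa,J)$.*

The proof is in Appendix G.

If $T$ is affine, these targets belong to $\Pi_{\rm full}$, so Theorem 4 is a dichotomy over bijectors. In the non-affine case, no efficient algorithm improves on the worst-case error of the guess in (a) by more than a constant factor. For $T=\exp$, Theorems 1 and 4 also separate the two families: on the same targets, the mean-field problem is convex and the full-rank problem is hard.

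## 7. Conclusion and limitations

Log-concavity of a constrained target does not make ADVI tractable, although it makes sampling tractable. For mean-field log-normals, the condition $\mathcal L_iV\ge-2$ restores tractability and its constant is optimal.

The hardness results are worst-case statements, and we have not optimised their constants. The threshold is established only for $T=\exp$. The rate in Corollary 1 is for Algorithm 1, not for the adaptive optimisers used in software. Bijectors that mix coordinates, such as those for simplices, are not treated.

## Appendix A. Notation

We write $|\cdot|$ for the Euclidean norm and $z,z'$ for independent standard Gaussians. Constants $C$ may change between lines and never depend on $d$. Auxiliary symbols are local to each appendix. Cut-off functions called *smooth* can be taken to be $C^6$ piecewise polynomials, so that they can be evaluated efficiently.

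The curvature of the bijector is the $C^1$ function
$$\chi(x)=T''(\psi(x))\,\psi'(x)^2=-\frac{\psi''(x)}{\psi'(x)},\qquad x\in I.$$

## Appendix B. Background

For $q=T_\#\mathcal N(m,\Sigma)$ and $u\sim\mathcal N(m,\Sigma)$, a change of variables gives
$$\mathrm H(q)=c_0d+\tfrac12\log\det\Sigma+\sum_i\mathbb E\log T'(u_i), \tag{4}$$
where $c_0=\mathrm H(\mathcal N(0,1))$. Let $a=T(\psi(x)+\sigma z)$ with $\sigma\le1$ and $x$ in a compact subset of $I$. Assumption 1 and (4) give
$$\mathbb E(a-x)^2\le C\sigma^2,\qquad \mathrm H(a)\ge\log\sigma-C. \tag{5}$$
We also use Gibbs' inequality, $\mathbb E_qU-\mathrm H(q)\ge-\log\int e^{-U}$.

**Lemma 1 (Conditioning).** *Split the coordinates into disjoint blocks $\theta,a^1,\dots,a^k$. Suppose that $V\ge U(\theta)+\sum_j\Phi_j(a^j,\theta)$. Let*
$$f_j(\theta)=\inf_{q'}\{\mathbb E_{q'}\Phi_j(\cdot,\theta)-\mathrm H(q')\},$$
*where $q'$ ranges over the full-rank family on block $j$. Then every $q\in\Pi_{\rm full}$, with $\theta$-marginal $q_\theta$, satisfies*
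$$F(q)\ge\mathbb E_qU(\theta)-\mathrm H(q_\theta)+\sum_j\mathbb E_qf_j(\theta).$$

*Proof.* The chain rule and subadditivity of entropy give $\mathrm H(q)\le\mathrm H(q_\theta)+\sum_j\mathbb E\,\mathrm H(q_j(\cdot|\theta))$, where $q_j(\cdot|\theta)$ is the conditional law of $a^j$. Conditioning on $\theta$ is the same as conditioning on the Gaussian vector $\psi(\theta)$. Hence $q_j(\cdot|\theta)$ is the push-forward of a non-degenerate Gaussian and is admissible in $f_j(\theta)$. ∎

We reduce from two known problems.

**Fact 1** (Berman and Karpinski, 1999). For a graph $G$, let $\operatorname{opt}(G)$ be the least number of uncut edges over all bipartitions. There is $\gamma_0>0$ such that, given a 3-regular graph on $n$ vertices and a number $k$, it is NP-hard to distinguish $\operatorname{opt}(G)\le k$ from $\operatorname{opt}(G)>k+\gamma_0n$.

A Label Cover instance is a bipartite graph with a map $p_e:[r]\to[r]$ on each edge $e=(u,v)$. A labelling of the vertices satisfies $e$ if $p_e$ sends the label of $u$ to the label of $v$.

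**Fact 2** (Raz, 1998; Feige, 1998). For every $\gamma>0$ there are $r$ and $D$ such that, on $D$-regular instances, it is NP-hard to distinguish satisfiable instances from those where no labelling satisfies more than a fraction $\gamma$ of the edges.

The cited construction has constant left and right degrees $D_1,D_2$. To equalise them, take $D_1$ copies of each left vertex and $D_2$ copies of each right vertex, and join all copies of adjacent vertices. The optimal fraction is unchanged, as one sees by selecting a random copy of each vertex.

Our reductions only compare Gaussian samples with rational thresholds. This can be simulated in polynomial time with negligible error.

## Appendix C. Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* By Assumption 2, all integrands below are locally uniformly bounded by $Ce^{C|z|}$ in each fixed dimension. This justifies differentiation under the expectation and Gaussian integration by parts. We have
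$$\frac{d^2}{dt^2}\mathbb EV(a)=\mathbb E[\dot a^\top\nabla^2V\,\dot a]+\sum_i\mathbb E[\partial_iV\,\ddot a_i].$$

Fix $i$ and drop the index. Put $\rho=\nu/\mu=\varphi(\sigma)$. Since $\mu$ and $\mu\rho$ are affine along the line, $2\dot\mu\dot\rho+\mu\ddot\rho=0$. Moreover $\partial_\rho=e^{3\sigma^2/2}\partial_\sigma$. Hence every $C^2$ function $A(\sigma)$ satisfies
$$\frac{d^2}{dt^2}(\mu A)=\mu\dot\rho^2\,\partial_\rho^2A=\mu\dot\sigma^2\,(A''+3\sigma A'). \tag{6}$$

*The entropy.* By (4), this coordinate contributes $-\log w$ to $F$, up to a constant. Here $w=\mu A$ with $A=\sigma e^{-\sigma^2/2}$, and $A''+3\sigma A'=-2\sigma^2A$. Thus $\ddot w=-2\sigma^2\dot\sigma^2w$, and
$$\frac{d^2}{dt^2}(-\log w)=(\dot w/w)^2+2\sigma^2\dot\sigma^2. \tag{7}$$

*The energy.* Applying (6) with $A=e^{\sigma z-\sigma^2/2}$ gives
$$\ddot a=\dot\sigma^2a\,(y^2-1+3\sigma y),\qquad y=z-\sigma.$$
Condition on the other coordinates, which are independent of $z$, and regard $\partial_iV$ as a function $g(y)$. Let $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[(a/\mu)\,\cdot\,]$. Under $\tilde{\mathbb E}$, the variable $y$ is standard Gaussian. Integration by parts gives
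$$\mathbb E[\partial_iV\,\ddot a]=\mu\dot\sigma^2\,\tilde{\mathbb E}[g''+3\sigma g'].$$
Since $\partial_ya=\sigma a$, we have $g'=\sigma a\,\partial_i^2V$ and $g''=\sigma^2(a\,\partial_i^2V+a^2\partial_i^3V)$. Therefore
$$\mathbb E[\partial_iV\,\ddot a]=\sigma^2\dot\sigma^2\,\mathbb E\big[4a^2\partial_i^2V+a^3\partial_i^3V\big]. \tag{8}$$

Summing (7) and (8) over $i$ proves (2). Under (3), every term in (2) is non-negative, so $F$ is convex. The diffeomorphism (1) preserves stationarity, which gives the last claim. ∎

The same integration by parts shows that, at fixed $\mu$,
$$\partial_{\sigma_i}F=\sigma_i\,\mathbb E[a_i^2\partial_i^2V]+\sigma_i-1/\sigma_i .$$
For convex $V$ this is positive when $\sigma_i>1$. Hence we may always restrict to $\sigma_i\le1$.

*Proof of Corollary 1.* The gradient of $\mu A$ in $(\mu,\nu)$ is $(A-\rho\,\partial_\rho A,\ \partial_\rho A)$. On $\Omega_{\rm R}$ this gives $|\nabla a_i|\le C(1+|z_i|)e^{|z_i|}$ and $|\nabla\log w_i|\le C\mathrm R^2$. Bounding the maximum in Assumption 2 by a sum, we obtain
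$$\mathbb E|g^n|^2\le G^2,\qquad G=C_p\,dB\,\mathrm R^{p+2}.$$

The diameter of $\Omega_{\rm R}$ is at most $D=\mathrm R\sqrt{2d}$. Let $\lambda^*$ minimise $F$ on $\Omega_{\rm R}$. Since $g^n$ is unbiased, $F$ is convex and the projection is non-expansive,
$$\mathbb E|\lambda^{n+1}-\lambda^*|^2\le\mathbb E|\lambda^n-\lambda^*|^2-2h\,\mathbb E[F(\lambda^n)-F(\lambda^*)]+h^2G^2 .$$
Take $h=D/(G\sqrt N)$, sum over $n$ and apply Jensen's inequality. This gives $\mathbb EF(\bar\lambda)-F(\lambda^*)\le DG/\sqrt N$.

For the second bound, convexity gives $F(\lambda)-F(\lambda^*)\le D|\nabla_\lambda F|$. The Jacobian of $\lambda\mapsto(m,\log\sigma)$ has operator norm at most $C\mathrm R^2$ on $\Omega_{\rm R}$, and the chain rule concludes. ∎

## Appendix D. From one non-convex probe to hardness

A *probe* is a convex function $\Phi\in C^3(I^2)$ with three properties:

- $|\partial_\theta\Phi(a,\theta)|\le C(1+|\theta|)$;
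- $\Phi(\cdot,\theta)$ is integrable under every one-dimensional $q\in\Pi_{\rm mf}$;
- the *profile* $f(\theta)=\inf_q\{\mathbb E_q\Phi(\cdot,\theta)-\mathrm H(q)\}$ is bounded below on $I$.

**Lemma 2.** *If some probe has a non-convex profile, then $(1,cd)$-accuracy for $\Pi_{\rm mf}$ is hard on the convex potentials (10) below, for some $c>0$.*

*Proof.* Let $\delta=\min\{\gamma_0/24,1/4\}$, with $\gamma_0$ from Fact 1.

*Step 1: two wells.* The profile is locally Lipschitz, and it lies strictly above one of its chords $L$ at some point. Let $(x_0,x_1)$ be the component of $\{f>L\}$ containing that point. Then $x_0,x_1\in I$, and $f=L$ at both. Put
$$t=\frac{\theta-x_0}{x_1-x_0},\qquad \eta=\tfrac14\min_{\delta\le t\le1-\delta}(f-L)>0.$$

Let $\omega$ be smooth and convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$, with $\omega'''$ compactly supported. Define the convex function
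$$\tilde\Phi(a,\theta)=\Phi(a,\theta)-L(\theta)+\Lambda\big(\omega(-t)+\omega(t-1)\big),$$
and let $\tilde f$ be its profile. Since $f$ is locally Lipschitz and bounded below, $f-L\ge-C\operatorname{dist}(t,[0,1])$ on $I$. Also, $\omega(y)/y$ is positive and non-decreasing for $y>0$. For large $\Lambda$ we therefore have
$$\tilde f(x_0),\tilde f(x_1)\le\eta\delta,\qquad \tilde f\ge-\eta\delta\ \text{ on }I,\qquad \tilde f\ge3\eta\ \text{ if }\operatorname{dist}(t,\{0,1\})\ge\delta. \tag{9}$$
These bounds hold with a margin, so $x_0,x_1,\eta,\Lambda$ and the coefficients of $L$ may be taken rational.

*Step 2: the target.* Let $G$ be 3-regular on $n$ vertices. Each vertex $v$ receives coordinates $\theta_v,\theta_v',a_{v1},\dots,a_{vr}$, so that $d=n(r+2)$. Fix any constant $M\ge1$; the constant $r$ is chosen afterwards. Set
$$V=\sum_v\Big(\sum_{k=1}^r\tilde\Phi(a_{vk},\theta_v)+Mr(\theta_v-\theta'_v)^2\Big)+r\eta\sum_{uv\in E(G)}(t_u+t_v-1)^2+\frac{|a|^2+|\theta|^2+|\theta'|^2}{r}. \tag{10}$$
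The variables $\theta'_v$ are needed only in Appendix E.

*Step 3: upper bound.* Take an optimal bipartition $t^\circ\in\{0,1\}^n$. Let all coordinates be independent, as follows.

- Both $\theta_v$ and $\theta_v'$ have the law of $T(\psi(x_{t_v^\circ})+z/r)$.
- Each $a_{vk}$ has a fixed law that attains $\tilde f(x_{t^\circ_v})$ to within $\eta\delta$.

By (5), (9) and the bound on $\partial_\theta\tilde\Phi$, this distribution has
$$F\le r\eta(\operatorname{opt}(G)+2\delta n)+Cn(1+\log r),$$
with $C$ independent of $r$. For large $r$, this gives
$$\inf_{\Pi_{\rm mf}}F\le r\eta(\operatorname{opt}(G)+3\delta n). \tag{11}$$

*Step 4: lower bound.* Apply Lemma 1, conditioning on $(\theta,\theta')$. Discard the non-negative terms $|a|^2/r$ and $Mr(\theta_v-\theta_v')^2$, and apply Gibbs' inequality to $(|\theta|^2+|\theta'|^2)/r$. Every $q$ then satisfies
$$F(q)\ge r\,\mathbb E_q\mathcal E(\theta)-n\log(4r),\qquad \mathcal E(\theta)=\sum_v\tilde f(\theta_v)+\eta\sum_{uv\in E(G)}(t_u+t_v-1)^2 .$$

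Round each $t_v$ to $\{0,1\}$ at any threshold in $(1/3,2/3)$, and let $Y$ be the number of uncut edges. Call $v$ *good* if $\operatorname{dist}(t_v,\{0,1\})<\delta$. The contributions to $\mathcal E$ are as follows.

- A vertex that is not good contributes at least $3\eta$, which pays $\eta$ for each of its edges.
- A good vertex contributes at least $-\eta\delta$.
- An uncut edge between good vertices contributes at least $\eta(1-4\delta)$.

Since $Y\le3n/2$, we obtain $\mathcal E\ge\eta(Y-7\delta n)$. For large $r$, it follows that
$$F(q)\ge r\eta(\mathbb E_qY-8\delta n). \tag{12}$$

*Step 5: conclusion.* Let $c=\eta\delta/3$, so that $cd\le r\eta\delta n$. If $F(q)\le\inf F+cd$, then (11) and (12) give $\mathbb E_qY\le\operatorname{opt}(G)+12\delta n$. Since $Y\ge\operatorname{opt}(G)$, Markov's inequality shows that one sample from $q$ gives $Y\le\operatorname{opt}(G)+\gamma_0n$ with probability at least $1/2$. This decides the problem in Fact 1 with one-sided error. ∎

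## Appendix E. Proof of Theorem 2

We first make the last term of (2) negative. We then use the variable $\theta$ to cancel the first term.

*Step 1: a potential just below the threshold.* Let $P_0\not\equiv0$ be smooth and compactly supported in $(0,\infty)$. The function $a^4P_0''$ cannot be non-decreasing, so $\mathcal LP_0$ has a negative minimum. The operator $\mathcal L$ is linear and commutes with dilations. We may therefore arrange that
$$\min\mathcal LP_0=\mathcal LP_0(1)=-2-\varepsilon/2 .$$
Let $V_0(a)=A(a^{-2}+2a)+P_0(a)$. Then $\mathcal LV_0=\mathcal LP_0$, and $V_0''>0$ for large $A$.

Up to a constant, the objective for $V_0$ is $J(m,\sigma)=\mathbb EV_0(e^{m+\sigma z})-m-\log\sigma$. Using $e^{-2u}+2e^u\ge3+u^2$ for the first bound, we have
$$J(m,\sigma)\ge3A+A(m^2+\sigma^2)-m-\log\sigma-C,\qquad J(0,A^{-1/2})\le3A+\tfrac12\log A+C.$$
So a global minimiser exists, and it tends to $(0,0)$ as $A\to\infty$. By dominated convergence, we can fix $A$ so that, at this minimiser,
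$$\gamma:=-\sigma^2\big(2+\mathbb E\,\mathcal LV_0(a)\big)>0 .$$

The pair $(w,\sigma)$ is a coordinate system. Hence there is a line $s\mapsto q_s$ in the coordinates (1) that passes through the minimiser at $s=0$ with $\dot w=0$ and $\dot\sigma=1$. At $s=0$, the derivative $\dot a$ is a function $k_0(a)$. By (2),
$$\frac{d^2}{ds^2}\Big|_{s=0}\big(\mathbb E_{q_s}V_0-\mathrm H(q_s)\big)=\mathbb E_{q_0}[V_0''k_0^2]-\gamma. \tag{13}$$

*Step 2: the probe.* Choose a smooth $k$, supported in a compact interval $S\subset(0,\infty)$, with $\mathbb E_{q_0}[V_0''(k-k_0)^2]\le\gamma/4$. Define the bounded functions
$$P(a)=-\int_0^akV_0'',\qquad Q=k^2V_0''.$$
Fix a rational $\beta\in(0,\gamma/4]$. For a small $\rho>0$ and a large $\Lambda_0$, choose smooth functions $\zeta$ and $U$ as follows.

- $\zeta$ has compact support, $|\zeta|\le2\rho$, and $\zeta(s)=s$ on $[-\rho,\rho]$.
- $U(0)=U'(0)=0$, $U''\ge U''(0)=\beta$, and $U''=\Lambda_0$ for $|s|\ge\rho$.

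Set
$$\Phi(a,1+s)=V_0(a)+\zeta(s)P(a)+\tfrac12\zeta(s)^2Q(a)+U(s).$$

We check convexity in three regions.

- For $a\in S$ and $|s|\le\rho$, the Hessian dominates
$$\begin{pmatrix}V_0''&-kV_0''\\-kV_0''&k^2V_0''+\beta\end{pmatrix}-C\rho\,\mathrm{Id}.$$
The first matrix has determinant $\beta V_0''$ and is uniformly positive definite on $S$. A small $\rho$ therefore suffices.
- For $a\in S$ and $|s|\ge\rho$, we have $\partial_a^2\Phi\ge V_0''/2$ when $\rho$ is small. The mixed derivative and $\partial_s^2\Phi-\Lambda_0$ are bounded independently of $\Lambda_0$. A large $\Lambda_0$ therefore suffices.
- For $a\notin S$, the Hessian is $\operatorname{diag}(V_0'',\ \zeta''P+U'')$. It is positive for large $\Lambda_0$, because $\zeta''=0$ on $[-\rho,\rho]$.

The functions $\mathcal LP$ and $\mathcal LQ$ are bounded. Hence $\mathcal L_a\Phi\ge-2-\varepsilon/2-C\rho\ge-2-\varepsilon$ for small $\rho$. The three defining properties of a probe hold because $P$, $Q$ and $U''$ are bounded and $U\ge0$.

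*Step 3: the profile is not convex.* The function $j(s)=\mathbb E_{q_s}\Phi(a,1+s)-\mathrm H(q_s)$ satisfies $j(s)\ge f(1+s)$, with equality at $s=0$. By (13),
$$j''(0)=\mathbb E_{q_0}\big[V_0''k_0^2+2P'k_0+Q\big]-\gamma+\beta=\mathbb E_{q_0}\big[V_0''(k_0-k)^2\big]-\gamma+\beta\le-\gamma/2 .$$
Thus $f(1+s)+f(1-s)<2f(1)$ for small $s\ne0$, and Lemma 2 applies.

*Step 4: the targets lie in the stated class.* Consider the potential (10). In the coordinates $a_{vk}$, Step 2 gives $\mathcal LV\ge-2-\varepsilon$. In the coordinates $\theta_v'$, the potential is a convex quadratic, so $\mathcal LV\ge0$.

The derivative $\partial_\theta^3\tilde\Phi$ is bounded and vanishes for large $\theta$, so $C_3=\sup\theta|\partial_\theta^3\tilde\Phi|$ is finite. Taking $M\ge C_3/8$ gives
$$\mathcal L_{\theta_v}V\ge r\theta_v^2(8M-C_3)\ge0 .$$

Assumption 2 holds with $p=5$ and $B=\mathcal O(d)$, since the fastest-growing derivative is $V_0'''=\mathcal O(a^{-5})$. Finally, the distribution used for (11) involves only four one-dimensional laws, which may be taken with $\sigma\le1$ by Appendix C. It therefore lies in $\Omega_{\rm R}$ for a constant $\mathrm R$. ∎

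## Appendix F. Proof of Theorem 3

*Step 1: $\chi$ is not affine.* If it were, $\log\psi'$ would be a polynomial. Then $\psi'$ would be bounded near a finite endpoint of $I$, whereas $\psi$ diverges there. Hence there are $\theta_\pm\in I$, with midpoint $\theta_0$, such that
$$\chi(\theta_+)+\chi(\theta_-)-2\chi(\theta_0)\ne0. \tag{14}$$

*Step 2: a skewed probe.* Choose a smooth convex $v$, with $v''$ compactly supported, such that
$$\mathbb Ev'(z)=0,\qquad\mathbb Ev''(z)=1,\qquad \beta:=\mathbb E[z^2v'(z)]=\mathbb E[zv''(z)]\ne0 .$$
By reflecting $v$, we may give $\beta$ the sign opposite to that of (14). The function $v$ is Lipschitz, and $v(y)\ge c'|y|-C$ for some $c'>0$.

For $s>0$, let $\Phi_s(a,\theta)=v((a-\theta)/s)$. Its profile $f_s$ is bounded below by Gibbs' inequality, so $\Phi_s$ is a probe. We claim that, for each fixed $\theta\in I$ and as $s\to0$,
$$f_s(\theta)=-\log s-c_0+\mathbb Ev(z)+\tfrac12s\beta\chi(\theta)+o(s). \tag{15}$$

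*Step 3: proof of (15).* Parametrise the one-dimensional family by
$$a=T\big(\psi(\theta)+s\psi'(\theta)y\big),\qquad y=b+\tau z,\qquad b\in\mathbb R,\ \tau>0.$$
Put $Y=(a-\theta)/s$. Taylor's theorem and Assumption 1 give
$$Y=y+\tfrac12s\chi(\theta)y^2+\mathcal O\big(s^2|y|^3e^{C|y|}\big).$$
We expand $\log T'$ in (4) in the same way. Uniformly over bounded $(b,\tau)$, we obtain
$$\mathbb E\Phi_s-\mathrm H(a)+\log s+c_0=g(b,\tau)+s\chi(\theta)g_1(b,\tau)+\mathcal O(s^2), \tag{16}$$
where
$$g=\mathbb Ev(y)-\log\tau,\qquad g_1=\tfrac12\mathbb E[y^2v'(y)]-b .$$
The function $g$ is strictly convex and stationary at $(0,1)$, and $g_1(0,1)=\beta/2$. Evaluating (16) at $(0,1)$ proves the upper bound in (15).

For the lower bound, let $(b_s,\tau_s)$ attain $f_s(\theta)$ to within $s^2$. The upper bound gives $\mathbb Ev(Y)-\mathrm H(Y)\le C$. Gibbs' inequality gives $\mathrm H(Y)\le\frac{c'}2\mathbb E|Y|+C$. Hence $\mathbb E|Y|\le C_1$ for some $C_1$ independent of $s$.

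The map $y\mapsto Y$ is increasing and tends to the identity pointwise. So for small $s$, the event $|Y|\le10C_1$ implies $|y|\le10C_1+1$. The Gaussian $y$ thus has mass at least $0.9$ in a fixed bounded interval, which bounds $b_s$ and $\tau_s$.

Now (16) applies and gives $g(b_s,\tau_s)\le g(0,1)+\mathcal O(s)$. Therefore $(b_s,\tau_s)\to(0,1)$. Using $g\ge g(0,1)$ and the continuity of $g_1$ in (16) proves (15).

*Step 4: conclusion.* By (14), (15) and the sign of $\beta$, we have $f_s(\theta_+)+f_s(\theta_-)<2f_s(\theta_0)$ for a small rational $s$. Lemma 2 applies. Since $\tilde\Phi$ has bounded Hessian and $G$ is 3-regular, the potential (10) satisfies $\frac2r\,\mathrm{Id}\preceq\nabla^2V\preceq Cr\,\mathrm{Id}$. Here $r$ and $C$ depend only on $T$. ∎

## Appendix G. Proof of Theorem 4

*Proof of (a).* Let $J\subset I$ be any compact interval, and normalise $V(a^*)=0$. By (5), $\mathbb E_qV\le Cd$ and $\mathrm H(q)\ge-\frac d2\log\kappa-Cd$. Since $\nabla^2V\succeq\mathrm{Id}$, we have $\log Z\le Cd$. Combining these bounds proves (a). ∎

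For (b), note first that $\chi$ is not constant. If $\chi\equiv k$, then $\psi'(x)=Ce^{-kx}$. For $k=0$ this makes $T$ affine, and for $k\ne0$ it makes $\psi$ bounded on one side.

Hence $\chi'\ne0$ at some rational point of $I$, which we translate to $0$. Fix a rational $\rho\in(0,1]$ such that $[-4\rho,4\rho]\subset I$ and $\chi$ is strictly monotone there. Let $J=[0,\rho]$.

For an integer $\ell$, put $s=2^{-\ell}$ and $\epsilon=s^4$. Let $p_\theta$ be the Gaussian density of
$$(X,Y)=(sz,\ sz+\theta+\epsilon z').$$
Let $k(\theta)\ge0$ be the infimum of $\mathrm{KL}(q|p_\theta)$ over the two-dimensional full-rank family.

The density $p_\theta$ concentrates near the line $Y=X+\theta$. Its image under $\psi$ is straight when $\theta=0$ and curved for small $\theta\neq0$. The next lemma measures the cost of that curvature.

**Lemma 3.** *Fix $\delta\in(0,\rho)$. For all large $\ell$, we have $k(\theta)\ge\ell/2$ whenever $\delta\le|\theta|\le2\rho$.*

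*Proof.* Suppose that $\mathrm{KL}(q|p_\theta)\le\ell/2$. Let $\xi=X/s$ and $\zeta=(Y-X-\theta)/\epsilon$. The Donsker–Varadhan inequality gives
$$\tfrac14\mathbb E_q(\xi^2+\zeta^2)\le\ell/2+\log2 .$$
For $\ell\ge3$, the event $\mathcal E=\{\xi^2+\zeta^2\le300\ell\}$ therefore has $q$-probability at least $0.99$.

Let $U=\psi(X)$, $U'=\psi(Y)$ and $h(u)=\psi(T(u)+\theta)$. For large $\ell$, on $\mathcal E$ we have
$$|X|\le\rho,\qquad|U'-h(U)|\le C\epsilon\sqrt\ell .$$
With $x=T(u)$, direct differentiation gives
$$h''(u)=T'(u)^2\,\psi'(x+\theta)\,\big(\chi(x)-\chi(x+\theta)\big).$$
By compactness, $|h''|\ge c_\delta>0$ whenever $|x|\le\rho$ and $\delta\le|\theta|\le2\rho$.

Under $q$, write $U=m+\sigma z$ and $U'=m'+bz+\tau z'$. By Fubini's theorem, for some value of $z'$ the section of $\mathcal E$ has Gaussian measure at least $0.99$. This section meets each of $(-\infty,-1]$, $[-\frac12,\frac12]$ and $[1,\infty)$.

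Thus there are three points of $\psi([-\rho,\rho])$, spaced by at least $\sigma/2$, at which $h$ is within $C\epsilon\sqrt\ell$ of a single affine function. Taking the second divided difference at these points gives
$$c_\delta/2\le8C\epsilon\sqrt\ell/\sigma^2,\qquad\text{so}\qquad\sigma\le C_\delta s^2\ell^{1/4}.$$

Let $\mathcal A=\{|X|\le\rho,\ |U-m|\le3\sigma\}$. Then $q(\mathcal A)\ge0.98$. The event confines $X$ to an interval of length at most $C\sigma$, so $p_\theta(\mathcal A)\le C_\delta s\ell^{1/4}$. By data processing,
$$\mathrm{KL}(q|p_\theta)\ge q(\mathcal A)\log\frac1{p_\theta(\mathcal A)}-\log2\ge0.67\,\ell-C_\delta\log\ell .$$
This exceeds $\ell/2$ for large $\ell$, a contradiction. ∎

*Proof of (b).* We may take $K$ to be an integer. Apply Fact 2 with $\gamma=\frac14(400K)^{-2}$ to obtain $r$ and $D$. Set
$$\Lambda=6144Kr^2,\qquad c=\frac1{21r},\qquad \ell=\big\lfloor\tfrac19\log_2\kappa\big\rfloor .$$
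We choose $\kappa_0$ so that $\ell$ is large in terms of $K$ and $T$ alone.

*Step 1: the target.* Take an instance with $n$ vertices. Let $Ax=b$ be the following system in $N=nr$ unknowns:
$$\sum_ix_{v,i}=1\quad\text{for each vertex }v,\qquad \sum_{i':\,p_e(i')=i}x_{u,i'}=x_{v,i}\quad\text{for each }e=(u,v),\ i\in[r].$$
The indicator vector of a satisfying labelling solves this system. Use linear programming to find a rational solution $\bar x\ge0$, and reject the instance if none exists. Note that $\bar x\in[0,1]^N$.

The coordinates of the target are $\theta_j$, $X_{jt}$ and $Y_{jt}$, for $j\le N$ and $t\le r$. Thus $d=N(1+2r)\le3r^2n$. Writing $x=\theta/\rho$, define
$$V=V_1(\theta)-\sum_{j,t}\log p_{\theta_j}(X_{jt},Y_{jt}),\qquad V_1(\theta)=r\ell\big(|x-\bar x|^2+\Lambda|Ax-b|^2\big).$$
Up to an additive constant, $V$ is a rational quadratic. Its minimiser has $X_{jt}=0$ and $\theta_j=Y_{jt}=\rho\bar x_j$, so it lies in $J^d$.

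Put $W_{jt}=Y_{jt}-X_{jt}-\theta_j$. The quadratic form of $\nabla^2V$ is at least
$$2r\ell|\theta|^2+s^{-2}|X|^2+\epsilon^{-2}|W|^2 .$$
Since $|Y|^2\le3(|W|^2+|X|^2+r|\theta|^2)$, this gives $\nabla^2V\succeq\mathrm{Id}$. The matrix $A$ has entries in $\{0,\pm1\}$, with at most $r+1$ non-zero entries per row and $D+1$ per column. Hence $\nabla^2V\preceq C2^{8\ell}\,\mathrm{Id}\preceq\kappa\,\mathrm{Id}$, and $\pi\in\mathcal G(\kappa,J)$.

For large $\ell$ we also have
$$Z\le\int_{\mathbb R^N}e^{-V_1}\le\int_{\mathbb R^N}e^{-V_1/2}\le1,\qquad cd\log\kappa\le r\ell n. \tag{17}$$

*Step 2: upper bound for satisfiable instances.* Let $x^\circ$ be the indicator vector of a satisfying labelling. It has $n$ non-zero entries, and $|x^\circ-\bar x|^2\le2n$. Define $q^\circ\in\Pi_{\rm full}$ by the following independent blocks.

- $\theta_j=T(\psi(\rho x_j^\circ)+\epsilon z)$.
- If $x_j^\circ=0$, then $X_{jt}=T(\psi(0)+sz)$ and $Y_{jt}=T(\psi(0)+sz+\epsilon z')$.
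- If $x_j^\circ=1$, then $X_{jt}=T(\psi(0)+\epsilon z)$ and $Y_{jt}=T(\psi(\rho)+\epsilon z')$.

In both cases, Assumption 1 gives $\mathbb EX_{jt}^2\le Cs^2$ and $\mathbb EW_{jt}^2\le C\epsilon^2$. Hence
$$-\mathbb E\log p_{\theta_j}(X_{jt},Y_{jt})\le\log(s\epsilon)+C.$$
By (4), the entropy of the pair is at least $\log(s\epsilon)-C$ if $x^\circ_j=0$, and at least $2\log\epsilon-C$ otherwise. The pair therefore contributes at most $C$, respectively $3\ell+C$, to $F$.

By (5), we also have $-\mathrm H(q^\circ_\theta)\le N(3\ell+C)$ and $\mathbb EV_1\le4r\ell n+Cn$. All these constants are independent of $\ell$ and $n$. Therefore
$$F(q^\circ)\le10r\ell n+Cn\le11r\ell n .$$
Suppose that $q$ is $(K,cd\log\kappa)$-accurate. Since $\log Z\le0$ by (17),
$$F(q)\le KF(q^\circ)+(K-1)\log Z+r\ell n\le12Kr\ell n. \tag{18}$$

*Step 3: lower bound.* Let $S(x)=\#\{j:|x_j|\ge1/(4r^2)\}$. Lemma 1, Gibbs' inequality for $V_1/2$, and (17) give
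$$F(q)\ge\mathbb E_q\Big[\tfrac12V_1(\theta)+r\sum_jk(\theta_j)\Big].$$
If $1/(4r^2)\le|x_j|\le2$, then $k(\theta_j)\ge\ell/2$ by Lemma 3. If $|x_j|>2$, then $(x_j-\bar x_j)^2\ge1$. Consequently
$$F(q)\ge\frac{r\ell}2\,\mathbb E_q\big[S(x)+\Lambda|Ax-b|^2\big].$$
By (18) and Markov's inequality, with probability at least $1/2$ a sample from $q$ satisfies
$$S(x)+\Lambda|Ax-b|^2\le48Kn. \tag{19}$$

*Step 4: decoding.* Threshold this sample to form a list of labels $L_v$ for each vertex. The list contains every $i$ with $x_{v,i}\ge1/(2r^2)$, and only labels with $x_{v,i}\ge1/(4r^2)$.

By (19), at most $n/8$ vertices have $|L_v|>400K$, and at most $n/8$ equations have absolute residual above $1/(4r)$. Each such vertex or equation concerns at most $D$ of the $Dn/2$ edges. Hence at least half of the edges are unaffected.

Let $e=(u,v)$ be unaffected. The equation for $v$ gives a label $i$ with $x_{v,i}\ge3/(4r)$. The equation for $(e,i)$ then gives $i'$ with $p_e(i')=i$ and $x_{u,i'}\ge1/(2r^2)$. Thus $i\in L_v$ and $i'\in L_u$.

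Choose each label uniformly from its list, and arbitrarily if the list is empty. The expected fraction of satisfied edges is at least $\frac12(400K)^{-2}=2\gamma$. With probability at least $\gamma$, the fraction therefore exceeds $\gamma$. This can be checked in polynomial time, and it cannot happen on a negative instance of Fact 2. A polynomial-time $(K,cd\log\kappa)$-accurate algorithm would thus imply $\mathrm{NP}=\mathrm{RP}$. ∎
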